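# DRIFTING POINTERS: A THRESHOLD THEOREM FOR POINTER PROGRAMS UNDER UNBIASED ADDRESS ERRORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recurrent pointer models execute algorithms by moving addresses over a static input. One skipped or repeated read can corrupt the output, which suggests that correctness at all lengths requires the error per move to vanish. We prove that it does not. Suppose that each pointer move misses its target with probability at most a sufficiently small constant, by a bounded displacement of conditional mean zero that may otherwise be chosen adversarially. Suppose also that idle pointers keep their positions and that the controller is reliable. Then every logspace function is computed by a fixed randomized finite-state pointer program, on every input of every length, in polynomial time and with arbitrarily small error. The input is read-only and carries no code or position labels. The main step shows that one drifting pointer and logarithmic working memory recover any string of length $L$ in $\widetilde O(L^2)$ moves, which is optimal up to logarithmic factors. In contrast, positional aliasing or adversarially biased slips at rate $\alpha$ force $\exp(\Omega(\alpha L))$ moves even for copying. The results concern execution rather than training, and the threshold we obtain is very small.

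## 1 INTRODUCTION

A model that generalizes in length must apply one rule an unbounded number of times. If each application fails with probability $\varepsilon$, a run of $L$ steps is free of errors with probability $(1-\varepsilon)^L$. This calculation is a common explanation for the failure of sequence models on long algorithmic inputs (Dziri et al., 2023).

PoFormer (Anonymous, 2026) makes the failing step visible. It separates a recurrent controller from explicit pointers into a static memory, and its language P-RASP describes the resulting programs. Its authors trace the remaining errors mainly to *pointer drift* and *positional aliasing*. Their simulation theorem avoids both by sharpening attention as the horizon grows, and they list the absence of an arbitrary-length guarantee as a limitation. This leaves a basic question: **must addressing become more accurate as inputs become longer?**

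The usual remedies for noise do not apply directly. The program cannot encode its input or write on it. Repeated scans lose alignment with each other, so they cannot be combined position by position. A slip inside a run of equal symbols is invisible. A finite controller cannot even count its own moves, except with other pointers that also slip.

We show that a program can nevertheless correct its own drift. Our contributions are as follows.

- We prove a threshold theorem. Under bounded, unbiased slips at a small constant rate, finite-state pointer programs compute every logspace function at all lengths, provided that the controller and idle pointers are reliable (Theorem 4.4).
- We determine the cost of copying under such drift. One pointer with logarithmic working memory needs only $\widetilde O(L^2)$ moves (Theorem 4.2), and every program needs $\Omega(\varepsilon L^2)$ (Theorem 5.1).
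- We show that aliasing and adversarial bias at any constant rate cannot be corrected in subexponential time (Theorem 5.2).

## 2 BACKGROUND

**Formal Models of Length Generalization** RASP and its descendants describe computations that Transformers can reuse across lengths (Weiss et al., 2021; Zhou et al., 2024; Huang et al., 2025). P-RASP adds persistent pointers. Its primitives are exact, and its neural realization is proved over a finite range. A finite controller with finitely many exact two-way heads recognizes precisely the logspace languages (Hartmanis, 1972), so logspace is the natural benchmark for noisy pointers.

**Reliable Computation** Threshold theorems are known for circuits (von Neumann, 1956), cellular automata (Gács, 1986), and Turing machines (Çapuni & Gács, 2021). The last is the closest to ours. It tolerates faults in the state, the written symbol, and the head movement, but it requires a writable tape and an encoded input. We allow only movement faults and have neither resource. Codes for racetrack memory also correct shift errors by restricting the stored words (Chee et al., 2017).

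**Trace Reconstruction** Recovering an arbitrary word from independent passes through a deletion channel is the trace reconstruction problem (Batu et al., 2004). Quasipolynomially many passes suffice (Burudgunte et al., 2026), and a recent preprint shows that polynomially many do not at any fixed deletion rate (OpenAI, 2026). Polynomial bounds are known for random words (Holden et al., 2020), for restricted words (Aamand et al., 2024), and for deletion rates that vanish with length (Chen et al., 2021). Our reader has a different noise law and may reverse direction adaptively. In this setting we obtain a nearly tight polynomial bound for all words at a constant error rate.

## 3 METHODOLOGY

### 3.1 OVERVIEW

Fix a finite alphabet $\Sigma$ containing two markers. An input $x$ of length $L$ contains no marker and is stored as

$$M_0=\texttt{<bos>},\qquad M_i=x_i\quad(1\le i\le L),\qquad M_{L+1}=\texttt{<sep>}.$$

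A *pointer program* has a controller with fair coins and finitely many pointers, initially at cell $0$. In each step, the controller sees the symbols under the pointers and updates its state. It may emit a symbol, and it may command one pointer to move by $d\in\{-1,+1\}$ to a valid cell. The other pointers stay where they are.

The controller cannot see, compare, or copy addresses. With a finite controller, this is a randomized form of the shift fragment of P-RASP.

### 3.2 Pointer Drift

**Definition 3.1 (Drift).** *Under a $(B,\varepsilon)$-drift, a pointer at $p$ commanded to move by $d$ lands on a valid cell $p+d+\xi$, where*

$$|\xi|\le B,\qquad \Pr(\xi\ne0\mid\text{past})\le\varepsilon,\qquad \mathbb E[\xi\mid\text{past}]=0.\tag{1}$$

*The past includes the input, all earlier coins and slips, and the current command. Subject to (1), the law of the slip $\xi$ may depend on the past arbitrarily.*

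For $B=1$, a slip is a skipped or repeated read. A move aimed at a marker is necessarily exact, because its slip could have only one sign. The program does not know the law of the slips.

The last condition in (1) has a direct meaning for pointer attention. During training, PoFormer moves a pointer to the mean $\sum_j a_j\,j$ of its attention distribution. If the new address is instead sampled from that distribution, the slip is unbiased exactly when this mean equals the intended address.

### 3.3 Posts and Walkers

Write $M[i,j]$ for $M_i\cdots M_j$. A word has *period* $d\ge1$ if any two of its symbols at distance $d$ agree. Cell $i$ is a *$w$-post* if its window $M[i-w,i+w]$ has no period at most $w$. A post differs from all nearby cells in its surroundings, and the text between consecutive posts is periodic.

A *walker* is a routine that travels reliably from one post to the next. On arrival, it reports the surrounding text and a nearly unbiased measurement of the distance travelled. Averaging these measurements gives the exact distance, and hence the text.

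We build a more reliable walker from a less reliable one by majority voting. The difficulty is to keep the pointer in place while a vote is taken. Since $T$ moves cause drift of order $\sqrt T$, we need a feature that is unique within some distance $\rho$ and can be recognized in far fewer than $\rho^2$ moves. Every nonperiodic region contains one:

- If two consecutive posts are far apart, an end of the gap between them is such a feature.
- If all gaps are short, they are cheap to measure exactly, and fingerprints of the text isolate such a feature.

Returning to this feature after every trial prevents drift from accumulating, even across failed trials.

## 4 DRIFT-TOLERANT POINTER PROGRAMS

Fix $\Sigma$ and $B\ge1$. All statements in this section hold under every $(B,\varepsilon_0)$-drift, for one constant $\varepsilon_0=\varepsilon_0(B,\Sigma)>0$.

### 4.1 Reading the Input

Appendix B defines a $(w,\tau,N,\beta)$-walker precisely. It visits $w$-posts and spends at most $\tau$ moves per cell travelled. It fails with probability at most $1/N$ during the first $N$ moves of a command, and it locates its arrival point with mean error at most $\beta$.

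**Proposition 4.1 (Arbitrarily reliable walkers).** *For every sufficiently large integer $\Lambda$, there is a $(\Lambda^{100},\Lambda^{1000},\Lambda^\Lambda,1/10)$-walker that uses one pointer and $O(\Lambda\log\Lambda)$ bits of reliable memory. A single algorithm, given $\Lambda$, implements all of them.*

**Theorem 4.2 (Exact copying).** *Fix $\gamma\ge1$. Given a bound $n\ge\max(L,2)$, a program with one pointer and $O(\log n)$ bits of reliable memory outputs $x$ within $(L+1)^2\,\mathrm{polylog}(n)$ moves, with probability at least $1-n^{-\gamma}$. This holds for every input $x$.*

### 4.2 The Threshold Theorem

The working memory can itself be stored in drifting pointers.

**Proposition 4.3 (Memory from drifting pointers).** *For each constant $s$ and all sufficiently large $L$, a fixed finite controller with a fixed number of pointers simulates a work tape of $s\log_2(L+1)$ cells. Each simulated step takes $O(L\log L)$ moves and fails with probability $\exp(-\Omega(L^{1/3}))$.*

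**Theorem 4.4 (Threshold theorem).** *For every function $f$ computable in deterministic logarithmic space and every $\eta>0$, there is a finite-state pointer program with the following property. On every input $x$, and under every $(B,\varepsilon_0)$-drift, it outputs exactly $f(x)$ and halts within polynomially many steps with probability at least $1-\eta$.*

The threshold does not depend on $f$, $\eta$, or the input length.

**Corollary 4.5 (P-RASP under drift).** *Consider a halting P-RASP program on the memory $M$ that uses shifts and jumps selected by symbol and controller state. Its output function is computed under drift as in Theorem 4.4. The same holds for Copy, Reverse, Prefix Parity, and Binary Addition.*

Indeed, a logspace machine can store each pointer in binary and perform each jump by scanning, and the four listed tasks are in logspace. Proposition 4.1 is proved in Appendix C. The other results are proved in Appendix D.

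## 5 LOWER BOUNDS

The following bounds allow any number of pointers and unlimited reliable memory. A program *copies within $T$ moves* if, on each input under consideration, it outputs that input and halts within $T$ moves with probability at least $2/3$.

### 5.1 The Cost of Drift

**Theorem 5.1 (Quadratic cost).** *Let $0<\varepsilon\le1/2$. Suppose that each move not aimed at a marker independently slips by $+1$ or $-1$, with probability $\varepsilon/2$ each. For large $L$, a program that copies both $a^L$ and $a^{L+1}$ within $T$ moves has $T=\Omega(\varepsilon L^2)$.*

Thus the exponent in Theorem 4.2 is optimal.

### 5.2 Aliasing and Bias

We model aliasing with a fixed period $A\ge1$ as follows. Each move is exact with probability $1-\alpha$. Otherwise it lands on a uniformly random cell congruent to its target modulo $A$.

**Theorem 5.2 (Exponential cost).** *For large $L$, a program that copies all binary inputs of length at most $L+1$ within $T$ moves has*

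$$T\ge\tfrac13\exp\big(\alpha\lfloor L/10\rfloor\big)$$

*in each of the following settings:*

*(a) moves are subject to aliasing at rate $\alpha$;*

*(b) the program must tolerate every noise that satisfies the first two conditions of (1) with $B=1$ and $\varepsilon=\alpha$.*

In either setting, polynomial running time requires $\alpha=O(\log L/L)$. Both theorems are proved in Appendix E.

## 6 CONCLUSION

Exact computation at every length is compatible with a constant rate of addressing errors. When slips are bounded, unbiased, and sufficiently rare, and idle pointers hold their positions, additional recurrent steps can replace additional accuracy. Aliasing and adversarial bias admit no such exchange in polynomial time. The two failure modes observed in recurrent pointer models therefore differ in kind.

## A DISCUSSION AND LIMITATIONS

**Relation to earlier techniques** Several ingredients are borrowed. The hierarchy of increasingly reliable simulations follows Gács (1986). Aligning on nonperiodic text and estimating the ends of periodic stretches statistically appears in Chen et al. (2021). The thinning of posts is a form of locally consistent parsing (Cole & Vishkin, 1986; Kempa & Kociumaka, 2019), using the fingerprints of Karp & Rabin (1987). The stack encoding follows Siegelmann & Sontag (1995). The new step is Proposition C.1, which amplifies the reliability of a reader on an arbitrary read-only string without ever returning to a known address.

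**Limitations** The threshold and the polylogarithmic overhead are far from practical. Some bound on the rate is needed: at rate $1$, unbiased slips can prevent a chosen cell from ever being read.

Theorem 4.4 assumes that idle pointers hold their positions, and it allows steps that emit nothing. PoFormer as published updates its pointers at every layer and decodes at a fixed rate. Applying the theorem to that architecture would require gates for holding and for silence, together with attention of bounded spread. We do not know whether the finite-state theorem survives drift of idle pointers. We also make no claim that training finds these programs.

## B FORMAL DEFINITION AND SEMANTICS OF WALKERS

In Appendices B and C, $M$ is an arbitrary string indexed by $\mathbb Z$, and one pointer obeys (1). Constants may depend on $B$ and $\Sigma$.

### B.1 Coordinates and Fingerprints

Let $P_t$ be the pointer position after $t$ moves. The *odometer* $X_t$ is the sum of the commands and is known to the controller. The difference $D_t=P_t-X_t$ is a martingale. The *coordinate* of cell $i$ is

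$$c_t(i)=i-D_t.$$

The pointer is on cell $i$ exactly when $X_t=c_t(i)$. To *drive to $z$* is to move in one direction until the odometer equals $z$.

We use the maximal Azuma–Hoeffding inequality. If $Z_0=0$ and $Z$ is a martingale with increments bounded by $b$, then

$$\Pr\Big(\max_{t\le T}|Z_t|\ge a\Big)\le2\exp\big(-a^2/(2b^2T)\big).\tag{2}$$

By optional sampling, (2) also applies to a sum of at most $T$ increments, each selected before it occurs.

Read a word $u$ as an integer in base $|\Sigma|+1$ with nonzero digits. Its *fingerprint* $h_\pi(u)$ is this integer modulo a prime $\pi$. A nonzero integer $z$ has at most $\log_2|z|$ prime factors. Hence two distinct words of length at most $\ell$ have equal fingerprints with probability $O(\ell/Q)$ when $\pi$ is uniform among the first $Q$ primes. We round $Q$ up to a power of two, so that $\pi$ can be drawn with fair coins in space $O(\log Q)$.

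### B.2 Posts

The *view* of a $w$-post $v$ is $M[v-w-1,v+w+1]$.

**Lemma B.1 (Posts).**

*(a) If $[i,j]$ contains no $w$-post, every period $d\le w$ of $M[i-w,i+w]$ is a period of $M[i-w,j+w]$. Consequently, the view of a post determines the symbol at every offset up to and including the adjacent post on either side. If there is no such post, it determines every symbol on that side.*

*(b) If $v$ is a $w$-post and $0<|u-v|\le w$, the windows of $u$ and $v$ differ.*

*Proof.* (a) Suppose that $d$ is a period of $M[i-w,e-1]$, where $e=k+w$ and $i<k\le j$. The window $M[e-2w,e]$ has a period $d'\le w$. Therefore

$$M_e=M_{e-d'}=M_{e-d'-d}=M_{e-d},$$

and the first claim follows by induction. The view of $v$ contains the window of $v+1$. Either $v+1$ is a post, or a period of its window extends through the next post. The left side is symmetric.

(b) Equal windows would give the window of $v$ the period $|u-v|$. □

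### B.3 Walkers

A walker runs in *sessions*. The caller may open a session at any time, issue commands LEFT and RIGHT, and close the session at any time, even during a command. Only the walker moves the pointer during a session, and each command makes at least one move.

A session has a *logical position*. Initially this is some cell within $\tau$ of the starting position of the pointer. It may be random, and it is fixed during the first $\tau$ moves. The *target* of a command is the nearest post strictly beyond the logical position in the commanded direction. The *gap* $g$ is the distance to the target, or $\infty$ if there is none.

**Definition B.2 (Walker).** *A $(w,\tau,N,\beta)$-walker is such a routine for $w$-posts, together with a notion of* fault. *Whether a fault has occurred is determined by the history, although the controller need not know it. For every command issued before the first fault of its session, the following hold conditionally on the past.*

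*(W1) A fault occurs during the first $N$ moves of the command with probability at most $1/N$.*

*(W2) Unless a fault occurs first, the command ends within $\tau g$ moves, and it never ends if $g=\infty$. When it ends, its target $v$ becomes the logical position and $|P_t-v|\le\tau$. The walker reports the view of $v$ and an integer* stamp *$y$, whose error $e=y-c_t(v)$ satisfies $|e|\le\tau$.*

*(W3) With $e$ set to $0$ unless the command ends without a fault, $\mathbb E|e|\le\beta$.*

Increasing $\tau$ or $\beta$, or decreasing $N$, preserves the definition.

**Lemma B.3 (Measuring a gap).** *Let $\beta\le1/10$, let $\bar g\ge1$ be an integer, and put $K=\tau^3\bar g$. Suppose that the caller selects $K$ disjoint pairs of consecutive commands, choosing each command before it is issued. Different pairs may lie in different sessions. The second command of each pair is allowed at most $\tau\bar g$ moves.*

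*There is an exceptional event of probability at most $4e^{-\tau/(1600B^2)}$ outside which the following holds. If every pair ends before any fault in its session, and every second command travels from $v$ to $v'$, then the average stamp difference rounds to $v'-v$.*

*Proof.* Let a pair report stamps $y,y'$ with errors $e,e'$ at times $t,t'$. Then

$$y'-y=(v'-v)-(D_{t'}-D_t)+e'-e.$$

Set the error of an unfinished or faulty command to zero, and likewise that of any command after a fault in its session. The conditional means of the $2K$ signed errors total at most $K/5$ in absolute value. By (2), their centered sum is smaller than $K/10$ in absolute value, except with probability $2e^{-K/(1600\tau^2)}$.

The terms $D_{t'}-D_t$ together contain at most $K\tau\bar g$ selected slips. Their sum is smaller than $K/10$ in absolute value, except with probability $2e^{-K/(200B^2\tau\bar g)}$. Outside these two events, the average is within $2/5$ of $v'-v$. □

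In particular, a gap $g\le\bar g$ can be measured within one session by $K$ round trips, at a cost of $O(\tau^4\bar g g)$ moves. We call this *bouncing*.

## C CONSTRUCTIVE AMPLIFICATION PROOFS

**Proposition C.1 (Amplification).** *There is a constant $\Lambda_0$ such that the following holds for all integers $\Lambda\ge\Lambda_0$. From a $(w,\Lambda,\Lambda^{400},\beta)$-walker with $w\le\Lambda$ and $\beta\le1/10$, one can construct a*

$$(\Lambda^{100},\ \Lambda^{1000},\ \Lambda^\Lambda,\ \beta+1/\Lambda)\text{-walker}$$

*with $O(\Lambda\log\Lambda)$ additional bits of memory.*

Sections C.1–C.6 prove this proposition. All inequalities there are asserted for sufficiently large $\Lambda$. Put

$$R=\Lambda^{100},\qquad\rho_1=\Lambda^{60},\qquad\rho_2=\Lambda^{90},\qquad G=10\Lambda+1.$$

The words *post* and *session* refer to the given walker. The new walker visits $R$-posts.

### C.1 Sources of Failure

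Every session is closed after at most $\Lambda^{170}$ moves. It is *clean* if three conditions hold:

1. the given walker has no fault in it;
2. none of its bouncing measurements is exceptional;
3. none of the $O(\log\Lambda)$ fingerprint comparisons designated in Section C.4 is a collision.

Given any past, a session is unclean with probability at most

$$\Lambda^{170}\big(\Lambda^{-400}+4e^{-\Lambda/(1600B^2)}\big)+O(\rho_2\Lambda^{-400}\log\Lambda)\le\Lambda^{-229}.\tag{3}$$

A *vote* consists of $G$ trials, each bad with conditional probability at most $1/\Lambda$. When a trial is a single session, bad means unclean. The vote *fails* if more than half its trials are bad. This has probability at most

$$2^G\Lambda^{-G/2}\le\Lambda^{-4\Lambda}.\tag{4}$$

We also require the following within each command of the new walker.

**(D)** For each $\rho\in\{\rho_1,\rho_2\}$, coordinates change by at most $\rho/\Lambda$ during any stretch of at most $\rho^2/\Lambda^6$ moves.

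By (2), a violation begins at a given time with probability at most $4e^{-\Lambda^4/(2B^2)}$.

Failed votes and violations of (D) will count as faults of the new walker. In Sections C.3–C.5 we assume that neither has occurred. Individual unclean sessions are allowed.

### C.2 Marks

A *filter* is a pair $(\pi,r)$, where $\pi$ is a prime of size $\Lambda^{O(1)}$ and $r$ is a residue. A chain $F$ of $J=O(\log\Lambda)$ filters defines sets $A_0\supseteq\dots\supseteq A_J$.

The set $A_0$ consists of all posts. An element $i\in A_{j-1}$ belongs to $A_j$ if its two neighbors $i^-<i<i^+$ in $A_{j-1}$ exist, lie within $6\rho_2$ of $i$, and satisfy

$$h_{\pi_j}(M[i^-,i-1])=r_j,\qquad h_{\pi_j}(M[i,i^+-1])\ne r_j.$$

Elements of $A_J$ are *marks*. The word from a mark up to, but excluding, the next mark is a *block*. We use three properties.

*Separation.* Two neighbors in $A_{j-1}$ cannot both survive. Hence distinct elements of $A_j$ are at least $2^j$ apart.

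*Locality.* Whether $i$ is a mark depends only on the text within $w+6J\rho_2<R/10$ of $i$.

*Streaming.* Given the posts and symbols of an interval from left to right, one can list its marks, except within $R/10$ of its ends, using $O(\log^3\Lambda)$ bits. Each level retains its last two elements. With each it stores the offset, the index among posts, and the fingerprint of the preceding text under each prime. Block fingerprints are computed from these prefix fingerprints.

For a direction $\sigma\in\{-1,+1\}$, the *$\sigma$-clearance* of a mark is its distance to the nearest mark in direction $-\sigma$. It may be infinite.

### C.3 Seeking and Testing

The new walker repeatedly performs a *survey*, defined in Section C.4. During a survey and the reads that follow it, we number cells and odometer values so that both are $0$ where the survey starts.

The survey is *regular* if every post in $[-30R,30R]$ has both adjacent gaps smaller than $6\rho_1$. In that case, the interval either contains no posts or is covered by such gaps.

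A *label* is a triple $(F,\sigma,\rho)$. In type 1, $F$ is empty and $\rho=\rho_1$. In type 2, $F$ is any chain and $\rho=\rho_2$. Type 2 is used only in regular surveys, from starting cells within $10R$ of $0$.

Given a label, $\mathrm{Seek}(z)$ drives to $z$ and runs one session.

- **Type 1.** Issue one command in direction $\sigma$. Give up after $7\Lambda\rho_1$ moves.
- **Type 2.** Issue one command to reach a post $q$. Walk left until at least $R$ cells from $q$, then right until at least $R$ cells beyond $q$. Measure all gaps by bouncing with $\bar g=6\rho_1$. On the rightward pass, obtain the text from Lemma B.1 and compute the marks. If the first mark beyond $q$ in direction $\sigma$ is within $7\rho_2$ of $q$, walk back to it by counting posts. Otherwise give up. Also give up if any command exceeds $6\Lambda\rho_1$ moves.

Seek reports its last stamp. Its last command is known to be the last when it is issued. A clean type 2 session takes $O(\Lambda^4\rho_1R)=O(\Lambda^{164})$ moves, so the session limit does not interrupt it. If $[-30R,30R]$ contains no posts, it gives up during its first command. Both types therefore satisfy:

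**(S)** For a clean Seek, there is a cell $q$ within $\rho/\Lambda$ of the start of its session such that Seek either gives up or ends on the first mark beyond $q$ in direction $\sigma$. It does not give up if that mark is within $7\rho$ of $q$.

The procedure $\mathrm{Test}(y)$ is a vote on $\mathrm{Seek}(y-5\sigma\rho)$. It *passes* if more than half the trials report a stamp within $\rho/2$ of $y$.

**Lemma C.2 (Testing).** *Suppose that $|c_t(i)-i|\le\rho/\Lambda$ throughout the test.*

*(a) If the test passes, some mark $\lambda$ has $\sigma$-clearance greater than $4\rho$, and both $\lambda$ and its current coordinate are within $0.6\rho$ of $y$.*

*(b) If some mark within $\rho/4$ of $y$ has $\sigma$-clearance at least $6\rho$, the test passes.*

*Proof.* In every clean trial, $q=y-5\sigma\rho+O(\rho/\Lambda)$.

(a) The clean trials and the accepting trials are both majorities, so some trial is both. It ends on a mark $\lambda$ with $|\lambda-y|\le\rho/2+O(\rho/\Lambda)$. No mark lies strictly between $q$ and $\lambda$, and $|\lambda-q|>4\rho$.

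(b) In every clean trial, $q$ precedes the given mark by a distance strictly between $4\rho$ and $6\rho$. By (S), the trial ends on that mark. Its stamp is within $\rho/4+O(\rho/\Lambda)$ of $y$. □

### C.4 Surveying

A survey has two phases and stops as soon as a test passes.

**Phase 1.** For each multiple $y$ of $\lfloor\rho_1/10\rfloor$ in $[-31R,31R]$, in increasing order, run $\mathrm{Test}(y)$ with both type 1 labels.

**Phase 2.** Run $G$ *proposal sessions*, which count as one vote. Whenever one proposes a type 2 label and a value $y$ with $|y|\le4R$, run $\mathrm{Test}(y)$ with that label.

A proposal session starts after driving to $0$. It reaches a post $q$, and it walks, measures, and gives up on long commands as a type 2 Seek does. Put $I=[q-3R,q+3R]$. Starting with the empty chain, it repeats the following step. Draw a fresh prime $\pi$ among the first $\Lambda^{400}$ primes, make a pass over $[q-4R,q+4R]$, and apply the first applicable rule.

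1. If a mark in $I$ has $\sigma$-clearance greater than $6\rho_2$ for some $\sigma$, walk to it. Propose $(F,\sigma,\rho_2)$ and its stamp, and stop.
2. If a mark in $I$ separates two blocks with different fingerprints modulo $\pi$, append the filter $(\pi,r)$, where $r$ is the fingerprint of the left block.
3. Otherwise stop without a proposal.

When rule 1 does not apply, the designated comparison of the pass is between the leftmost two unequal blocks meeting at a mark of $I$, if there are any. This pair is determined before $\pi$ is drawn.

**Lemma C.3 (Survey).** *A survey takes $O(\Lambda^{172})$ moves. If no test passes, $[-R,R]$ contains no $R$-post. Otherwise, it produces a label and a value $y$ for which a mark $\lambda$ satisfies Lemma C.2(a). Moreover, $|\lambda|\le32R$, and $|\lambda|\le5R$ in type 2.*

*Proof.* Phase 1 has $O(R/\rho_1)$ tests, each costing $O(G\Lambda\rho_1)$ moves, apart from an initial drive of $O(R)$. The total is $O(\Lambda^{102})$, which is below $\rho_1^2/\Lambda^6=\Lambda^{114}$. By (D), Lemma C.2 applies. If no test passes in this phase, part (b) shows that the survey is regular.

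Both phases together take $O(G^2\Lambda^{170})$ moves, which is below $\rho_2^2/\Lambda^6=\Lambda^{174}$. Thus Lemma C.2 also applies in Phase 2. This proves the assertions about a passing test.

Now suppose that no test passes, and consider a clean proposal session. If $[-30R,30R]$ contains no post, Lemma B.1 gives $M[-2R,2R]$ a period at most $w$.

Otherwise, $I$ contains a mark at every stage. Initially $q$ is one, and the mark used in rule 2 survives the new filter. By separation, rule 1 applies once $2^J>6\rho_2$. There are therefore $O(\log\Lambda)$ passes, costing $O(\Lambda^{164}\log\Lambda)$ moves, and the session is not interrupted.

The session cannot end by rule 1, since its proposal would pass by Lemma C.2(b). It therefore ends by rule 3. As the designated comparison is not a collision, all blocks adjacent to marks in $I$ are equal. These blocks are consecutive, cover $I$, and have length at most $6\rho_2$. Also $I\supseteq[-2R,2R]$.

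In both cases $M[-2R,2R]$ has a period at most $R$. Hence no cell of $[-R,R]$ is an $R$-post. □

We call $\lambda$ the *landmark* of the survey.

### C.5 Reading near a Landmark

We maintain the invariant

$$|y-c_t(\lambda)|\le0.6\rho.\tag{5}$$

An *experiment* performs $\mathrm{Seek}(y-2\sigma\rho)$ and may then continue the same session. The session is limited to $\rho^2/\Lambda^{10}$ moves. Every experiment is followed by a *refresh*, which is a vote on $\mathrm{Seek}(y-2\sigma\rho)$. The refresh replaces $y$ by the median of the reported stamps, counting a trial that gives up as reporting the old $y$.

An experiment and its refresh take $O(G\rho^2/\Lambda^{10})$ moves, including all drives. By (D) and (5), every clean Seek among them has its cell $q$ between $\rho$ and $3\rho$ before $\lambda$. The clearance exceeds $4\rho$, so that Seek ends on $\lambda$.

The median lies between two clean stamps. It is therefore within $\Lambda+\rho/\Lambda$ of the current coordinate of $\lambda$. Thus the refresh restores (5), **whether or not the experiment was clean**.

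**Lemma C.4 (Local random access).** *For any given $s$ with $|s|\le40R$, the symbol $M_{\lambda+s}$ can be determined in at most $\Lambda^{379}$ moves, preserving (5).*

*Proof.* Assume $s\ge0$; the other case is symmetric. Let $v_0=\lambda<v_1<\cdots$ be the successive posts. Experiment $j$ seeks $\lambda$, issues $j$ commands RIGHT to reach $v_j$, and then issues one more.

An *attempt* considers $j=0,1,\dots,40R$ in turn, knowing the offset $v_j-\lambda\le s$.

1. Run experiment $j$, allowing its last command $40\Lambda R$ moves. This supplies the view of $v_j$.
2. If the last command does not end, its gap exceeds $40R$. The view then determines $M_{\lambda+s}$ by Lemma B.1, and the attempt stops.
3. Otherwise the gap is at most $40(B+1)\Lambda R+2\Lambda\le\Lambda^2R$. Measure it by Lemma B.3 with $\bar g=\Lambda^2R$, using the last two commands of each of $\Lambda^5R$ further runs of experiment $j$.
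4. If $v_{j+1}-\lambda>s$, the view of $v_j$ determines the answer. Otherwise continue with $j+1$.

A clean experiment uses $O(\Lambda^3R)$ moves after its Seek, so it respects its limit for either value of $\rho$. An attempt contains at most $\Lambda^{206}$ experiments. Call it bad if one of them is unclean or one of its measurements is exceptional. By (3), this has probability at most

$$\Lambda^{206-229}+O(R)\,e^{-\Lambda/(1600B^2)}\le1/\Lambda.$$

Every other attempt returns the correct symbol. Take the majority in a vote on $G$ attempts. Including refreshes, the cost is $O(G\cdot\Lambda^{206}\cdot G\Lambda^{170})\le\Lambda^{379}$. □

### C.6 The New Walker

Between commands, the new walker stores its last stamp, a prime $\pi^*$, and the fingerprint of $M[v-R,v+R]$, where $v$ is its logical position. We describe RIGHT; LEFT is symmetric.

**Starting a command.** For its first command, the new walker surveys from the current cell. If there is a landmark, put $q=\lambda-y$, with $y$ as returned by the survey. This cell has a known offset from $\lambda$ and lies within $\rho_2$ of the start of the survey. If there is no landmark, let $q$ be the starting cell itself. This $q$ is the initial logical position $v$.

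For a later command, first drive to the stored stamp. That stamp has error at most $2\rho_2$, as shown below, and the drive takes $O(\Lambda^{170})$ moves. By (D), the pointer ends within $3\rho_2$ of $v$. Survey from there. Since $v$ is an $R$-post, Lemma C.3 yields a landmark.

Use Lemma C.4 to find the cell within $R/2$ of $\lambda-y$ whose window has the stored fingerprint. By Lemma B.1(b), only $v$ qualifies, unless the stored fingerprint has a collision. Put $q=v$.

**Advancing.** The command proceeds in rounds, maintaining that $(v,q]$ contains no $R$-post. If the current survey has a landmark, use Lemma C.4 to look for the first $R$-post in $(q,q+R]$. Checking the definition directly takes $O(R^3)$ reads, all within $40R$ of $\lambda$. If there is no landmark, Lemma C.3 shows that this interval contains no $R$-post.

If none is found, drive to the estimated coordinate of $q+\lfloor R/2\rfloor$. The estimate comes from (5) when there is a landmark, and from the start of the survey otherwise. By (D), the pointer lands within $\rho_2$ of that cell. Survey again, and define a new cell $q'$ as for a first command. Then $q+R/3\le q'\le q+R$, so the invariant holds for $q'$.

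**Finishing.** When the target $v'$ is found, read its view and pass it to the caller symbol by symbol. Draw a fresh $\pi^*$ among the first $\Lambda^{3\Lambda}$ primes, and store the fingerprint of the window of $v'$.

Finally, run $\mathrm{Seek}(y-2\sigma\rho)$ once. Let $y^*$ be its stamp if it reports one within $\rho$ of $y$, and let $y^*=y$ otherwise. Report the stamp $y^*+(v'-\lambda)$.

**Faults.** A fault of the new walker is a violation of (D), a failed vote, or a collision of the newly stored fingerprint with that of another window centered within $R$ of $v'$.

*Verification of (W1).* Put $N'=\Lambda^\Lambda$. Votes are nested at most two deep, and each makes a move. Thus at most $2(N'+1)$ votes begin during the first $N'$ moves. By (2) and (4), the fault probability is at most

$$4(N'+1)e^{-\Lambda^4/(2B^2)}+2(N'+1)\Lambda^{-4\Lambda}+O(R^2\Lambda^{-3\Lambda})\le1/N'.$$

*Verification of (W2).* Without a fault, the command can end only at the correct target. For a finite gap $g$, it has at most $1+3g/R$ rounds. Each costs $O(R^3\Lambda^{379})\le\Lambda^{700}$ moves, so the total is at most $\Lambda^{1000}g$. The pointer ends within $O(\Lambda^{170})$ of $v'$. By (5), (D), and $|y^*-y|\le\rho$, the stamp error is at most $2\rho_2$.

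*Verification of (W3).* If the final Seek is clean, it ends on $\lambda$ and its stamp is accepted. The new error then equals the error of its last command. In all other cases without a fault, the error is at most $2\rho_2$. By (3), the mean absolute error is at most

$$\beta+2\rho_2\Lambda^{-229}\le\beta+1/\Lambda.$$

*Memory.* Stamps are communicated relative to the current odometer and stored relative to the start of the round. A stamp of the given walker farther than $2\Lambda$ from the odometer implies a fault by (W2), and we treat it as giving up. Each stored stamp and counter therefore takes $O(\log\Lambda)$ bits. A vote stores $O(\Lambda)$ such values, and a view of the given walker takes $O(\Lambda)$ bits. The prime $\pi^*$ and its fingerprints take $O(\Lambda\log\Lambda)$ bits, and the marks take $O(\log^3\Lambda)$.

A session or attempt that would overflow these bounds gives up. If the new walker cannot proceed after a fault of its own, it moves back and forth until its caller stops it. This proves Proposition C.1. □

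### C.7 Proof of Proposition 4.1

Enlarge $\Lambda_0$ to be at least $10^6$, and set $\varepsilon_0=\Lambda_0^{-800000}$.

The base walker assumes that no slip occurs. It advances one cell at a time, inspects the five cells centered there, and stops at the next $1$-post. Its stamp is the odometer, and any slip is a fault. It is a $(1,9,N,0)$-walker whenever $\varepsilon_0\le N^{-2}$. For $\Lambda_0\le\Lambda<\Lambda_0^{1000}$, it therefore satisfies the hypothesis of Proposition C.1.

For larger $\Lambda$, apply Proposition C.1 to the walker already constructed for $\Lambda_-=\lfloor\Lambda^{1/1000}\rfloor\ge\Lambda_0$. Its parameters are admissible because

$$\Lambda_-^{100}\le\Lambda_-^{1000}\le\Lambda,\qquad \Lambda_-^{\Lambda_-}\ge\Lambda_-^{800000}\ge\Lambda^{400}.$$

Successive values of $\Lambda$ in the recursion at least double. Hence $\beta$ never exceeds $2/\Lambda_0\le1/10$, and the total memory is $O(\Lambda\log\Lambda)$. Every level runs the same algorithm. □

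## D FROM WALKERS TO POINTER PROGRAMS

### D.1 Proof of Theorem 4.2

Extend $M$ by repeating each marker indefinitely. Simulate positions beyond a marker exactly with a counter, leaving the physical pointer on the marker. The simulated pointer obeys (1).

Choose the least $\Lambda$, above a sufficiently large constant, with $\Lambda^{\Lambda/2}\ge n^{\gamma+1}$. Then $\Lambda\log\Lambda=O(\log n)$. Use the walker of Proposition 4.1, and write $w,\tau,N$ for its parameters.

The leftmost post is $1-w$, since its window consists of $2w$ copies of $\texttt{<bos>}$ followed by a different symbol. Similarly, the rightmost post is $L+w$. Open a session at cell $-3\tau$. The first command RIGHT reaches $1-w$.

Process the gaps in order. If the first crossing of a gap $g$ takes $m$ moves, put $\bar g=(B+1)m+2\tau$. By (W2),

$$g\le\bar g\le(B+3)\tau g.$$

Bouncing determines $g$ with $O(\tau^4g)$ commands and $O(\tau^5g^2)$ moves. Lemma B.1 then supplies the symbols up to the next post. Emit those that are not markers, and stop at the first $\texttt{<sep>}$.

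The gaps sum to at most $L+2w$. The number of moves is therefore $O(\tau^5(L+2w)^2)$, which is $(L+1)^2\,\mathrm{polylog}(n)$.

There are $O(\tau^5n)$ commands, each needing fewer than $N$ moves. By (W1) and Lemma B.3, the failure probability is at most

$$O(\tau^5n)\big(\Lambda^{-\Lambda}+e^{-\tau/(1600B^2)}\big)\le n^{-\gamma}.$$

Stopping after a polynomial number of moves keeps all counters within $O(\log n)$ bits, even after a failure. □

### D.2 Proof of Proposition 4.3

Put $m=L+1$, and let a pointer at $p$ represent the number $p/m$. The following operations need only finite control.

- *Reset:* move left until $\texttt{<bos>}$ is read.
- *Add a fixed rational $r$:* sweep a reset pointer to $\texttt{<sep>}$, moving the operand at $r$ times its rate.
- *Copy, or multiply by $8$ or $1/8$:* return the operand to $\texttt{<bos>}$, moving one or two reset pointers right at the required rate.
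- *Compare with a fixed rational $r$:* set a spare pointer to $r$, and race it to $\texttt{<bos>}$ against a copy of the operand.

Each operation uses $O(m)$ moves. By (2), the slip accumulated by each pointer during an operation is at most $m^{2/3}$, except with probability $\exp(-\Omega(m^{1/3}))$. The operation then adds error $O(m^{-1/3})$, provided that its nonzero operands and results lie in $[1/100,99/100]$.

Encode a binary stack by

$$\kappa(\text{empty})=\tfrac18,\qquad\kappa(bu)=\frac{3+2b+\kappa(u)}8.$$

A stack with top $0$ has its code in $[3/8,1/2]$, and one with top $1$ has its code in $[5/8,3/4]$. Comparisons with $1/4$ and $9/16$ therefore identify the top, or emptiness, whenever the error is below $1/16$.

A push divides by $8$ and adds a constant. A pop subtracts a constant and multiplies by $8$. All ideal nonzero values lie in $[1/64,3/4]$.

Pushes contract earlier errors. A stack built by pushes from a fresh empty stack thus has error $O(m^{-1/3})$. If its depth is at most $(\log_2m)/18$, then a constant number of operations followed by popping the whole stack keeps the error within

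$$O\big(8^{(\log_2m)/18}m^{-1/3}\big)=O(m^{-1/6}).$$

For large $m$, every bit is read correctly. After each simulated step, pop each stack onto a fresh temporary stack, and then pop that onto another fresh stack. This restores the error bound $O(m^{-1/3})$ using $O(\log m)$ operations.

Finally, group a constant number of tape cells into one, so that the tape has at most $(\log_2m)/18$ cells. Split it into constantly many binary tracks, and store each track as two stacks. A union bound over the operations of one step completes the proof. □

### D.3 Proof of Theorem 4.4

First suppose that reliable logarithmic memory and a bound $n\ge\max(L,2)$ are available. Choose $\gamma$ so that the transducer for $f$ reads its input at most $n^{\gamma-1}$ times. Answer each read by resetting the reading pointer, running Theorem 4.2, and retaining only the requested symbol. The total error is at most $1/n$.

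The computation between two moves halts, tosses $O(\log n)$ coins, and uses $O(\log n)$ space, so it takes polynomial time. A sweep between the markers that takes $T$ moves satisfies $L+1\le(B+1)T$. By (2),

$$\Pr(T>t)\le2e^{-t/(8B^2)}\qquad\text{for }t\ge2(L+1).\tag{6}$$

The same tail bound applies to resets.

The finite-state program begins with one sweep, counting moves up to a constant $T_0$.

If the sweep ends within $T_0$ moves, take $n=(B+1)T_0$. The required memory is constant and is kept in the finite control. The failure probability is $O(1/T_0)$.

Otherwise, keep the work tape in other pointers by Proposition 4.3. Sweep again, count the number $T$ of moves, and take $n=(B+1)T$. By (6), we have $L+1\le n\le2(B+1)(L+1)$, except with probability $e^{-\Omega(L)}$. The machine then uses $O(\log L)$ space and polynomially many steps. For large $L$, this branch fails with probability $O(1/L)$.

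If $L+1\le T_0/2$, the second branch is entered with probability at most $2e^{-T_0/(8B^2)}$. If $L+1>T_0/2$, either branch fails with probability $O(1/T_0)$. Taking $T_0$ large makes the error at most $\eta$ at every length. □

## E PROOFS OF THE LOWER BOUNDS

In each proof, we stop the program after $T$ moves and compare two inputs. If it copies both, its two output laws have total variation distance at least $1/3$.

### E.1 Proof of Theorem 5.1

Put $k=\lfloor L/20\rfloor$. Divide the moves of each pointer into consecutive *segments* of $k$ moves. A segment displaces the pointer by at most $L/10$.

Give each pointer a flag $\chi\in\{0,1\}$, initially $0$. Its *reduced position* is its position on input $a^L$, and its position minus $\chi$ on input $a^{L+1}$. A segment is *central* if it starts at a reduced position $u\in[L/5,4L/5]$. At the end of such a segment, set $\chi=\mathbf 1[u\ge L/2]$. Other segments leave the flag unchanged.

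The reduced position changes by at most $L/10+1$ per segment. Hence every segment starting below $L/5$ has $\chi=0$, and every segment starting above $4L/5$ has $\chi=1$. In these segments, the reduced position determines the distance to the nearby marker in the same way on both inputs. A central segment neither reaches nor aims at a marker.

Record all coins, commands, and symbols read. Also record the reduced positions throughout noncentral segments, but only at the ends of central ones.

Given the record so far, its next entry has the same law on both inputs, except at the end of a central segment. There the two laws are common translates of those of $S$ and $S+\delta$, where $|\delta|\le1$ and $S$ is a sum of $k$ independent slips. These slips are independent of the record so far.

Write $S=Y-Y'$, with $Y,Y'$ independent $\mathrm{Bin}(k,r)$ variables and $2r(1-r)=\varepsilon$. Put

$$a_j=\Pr(Y=j),\qquad b_j=\Pr(Y=j-1),\qquad m_j=(1-r)a_j+rb_j.$$

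Then $m_j$ is the mass function of $\mathrm{Bin}(k+1,r)$, and

$$a_j-b_j=m_j\,\frac{(k+1)r-j}{(k+1)r(1-r)}.$$

Since $m_j\le(\sqrt{a_j}+\sqrt{b_j})^2$,

$$\sum_j\big(\sqrt{a_j}-\sqrt{b_j}\big)^2\le\sum_j\frac{(a_j-b_j)^2}{m_j}=\frac2{\varepsilon(k+1)}.$$

The Hellinger affinity $\sum_j\sqrt{a_jb_j}$ is therefore at least $1-1/(\varepsilon k)$. Subtracting the independent variable $Y'$ cannot decrease it.

At most $T/k$ central segments end. Summing over the entries of the record from last to first shows that the two records have affinity at least $1-T/(\varepsilon k^2)$. Total variation distance at least $1/3$ forces affinity at most $\sqrt{8/9}<0.95$. Thus $T\ge\varepsilon k^2/20$. □

### E.2 Proof of Theorem 5.2

Put $k=\lfloor L/10\rfloor$.

**(a) Aliasing.** Take two inputs of length $L$ consisting of $a$'s and one $b$, placed at $\lfloor L/2\rfloor$ and at $\lfloor L/2\rfloor+A$, respectively. For large $L$, no neighborhood of radius $k$ contains both the $b$ and a marker. Within each residue class modulo $A$, the multiset of these neighborhoods is therefore the same on both inputs.

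Couple the runs to use the same coins and aliasing times. At each aliasing event, let them land on congruent cells with identical neighborhoods. The observations agree unless some pointer makes $k$ consecutive exact moves. This has probability at most $T(1-\alpha)^k$.

**(b) Bias.** On $a^L$, use no slips. On $a^{L+1}$, write the position of each pointer as $u+\chi$, where $u$ is the sum of its commands and $\chi\in\{0,1\}$ is initially $0$.

If a command leaves $u>L/2$ and $\chi=0$, slip by $+1$ with probability $\alpha$. If it leaves $u\le L/2$ and $\chi=1$, slip by $-1$ with probability $\alpha$. Make no other slips.

With common coins, the two runs first differ when $(u,\chi)$ equals $(L+1,0)$ or $(0,1)$. From then on, stop slipping. Either event requires that pointer to miss at least $k$ consecutive opportunities to slip. This has probability at most $T(1-\alpha)^k$.

In both settings $Te^{-\alpha k}\ge1/3$, which proves the theorem. □
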